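# Counting the Clusters That a Similarity Graph Certifies for Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized total variation minimization (GTVMin) trains personalized models over a similarity graph without knowing the clusters of the local datasets. Its clustering guarantee depends on the ratio between the boundary of a cluster and its algebraic connectivity. We ask how many node subsets of one weighted graph with $n$ nodes can have ratio at most $r$. For every fixed $r\ge2$, we determine the maximum asymptotically. With $k=\lfloor r\rfloor$, it is $\binom nk$ below the threshold $r=(k+\sqrt{k^2+4k})/2$ and $2\binom nk$ from the threshold on. For arbitrary ratios, we prove a Kraft-type inequality that holds with equality for complete graphs. It yields an exact enumeration method and a lower bound on the information that any graph construction method needs to achieve a given ratio.

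**Index Terms:** federated learning, total variation, algebraic connectivity, extremal graph theory, random contraction

## I. Introduction

Federated learning (FL) trains models from datasets that remain distributed over many users [1]. Clustered FL (CFL) aims at a common model for each group of statistically similar users. Generalized total variation minimization (GTVMin) pursues this aim by penalizing differences between model parameters along the edges of a similarity graph [2].

Jung [3] bounds the variation of the learnt parameters within a cluster $C$. Under strong regularization, the bound is governed by the boundary of $C$ divided by its algebraic connectivity. As noted in [3], admissible clusters may overlap. One graph can therefore be suitable for many different candidates for the unknown cluster. How many can there be? The answer measures how much a good similarity graph must reveal about the cluster.

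The closest counting results concern other quantities. Karger [4] bounds the number of cuts within a factor $s$ of the global minimum by $O(n^{\lfloor 2s\rfloor})$; see [5], [6] for multiway cuts. A cluster boundary, however, can exceed the global minimum by any factor. The extension in [7] counts sets of highly connected cut edges, and the count of connected sets in [8] requires the whole graph to be a regular expander. Fomin and Villanger [9] count connected sets with few outside neighbours, whereas a cluster with a tiny boundary can be adjacent to every node. Balcan et al. [10] count overlapping communities defined by a voting condition at each node. Algorithms for well-connected clusters [11]–[13] give approximate solutions and do not count the clusters.

**Contribution.** We determine the maximum number of sets with ratio at most $r$, including the leading constant, for every fixed $r\ge2$. We also prove a sharp inequality that covers all ratios and cluster sizes at once. Neither result restricts the degrees, weights or global connectivity of the graph. To our knowledge, this counting problem has not been studied before.

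**Outline.** Section II defines the clusters certified by a similarity graph. Section III states two theorems and their consequences for CFL. Sections IV and V prove the theorems.

## II. Problem Formulation

Section II-A recalls the clustering assumption and Section II-B introduces the graph quantities. Section II-C obtains our counting problem from the guarantee for GTVMin.

### A. Clustered Federated Learning

Each user $i\in V=\{1,\dots,n\}$ has a local dataset and a loss function $L_i\ge0$ for its parameters $\mathbf w^{(i)}\in\mathbb R^d$. A set $C\subseteq V$ satisfies the clustering assumption of [3] if some vector $\overline{\mathbf w}^{(C)}$ achieves
$$\sum_{i\in C}L_i\big(\overline{\mathbf w}^{(C)}\big)\le\varepsilon^{(C)}.\tag{1}$$

### B. Similarity Graph

A similarity graph $G$ on $V$ is given by symmetric weights $A_{i,i'}\ge0$. Its edges are the pairs of positive weight. For disjoint sets $X,Y$, let $A(X,Y)$ be the total weight between them. The boundary of $C$ is $|\partial C|:=A(C,V\setminus C)$.

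We call $C$ *connected* if $|C|\ge2$ and it induces a connected subgraph. The second smallest Laplacian eigenvalue $\lambda_2(C)$ of that subgraph is then positive. Evaluating the Rayleigh quotient at the centred indicator of $X\subseteq C$ gives
$$A(X,C\setminus X)\ge\lambda_2(C)\,h(|X|,|C\setminus X|),\qquad h(x,y):=\frac{xy}{x+y}.\tag{2}$$
The function $h$ is non-decreasing in each argument, and $h(x,y)\ge\min\{x,y\}/2$.

### C. Generalized Total Variation Minimization

For $\alpha>0$, GTVMin delivers a minimizer $\{\widehat{\mathbf w}^{(i)}\}$ of
$$\sum_{i\in V}L_i(\mathbf w^{(i)})+\alpha\sum_{\{i,i'\}}A_{i,i'}\|\mathbf w^{(i)}-\mathbf w^{(i')}\|_2^2 .$$
Let $C$ be connected and satisfy (1). Write $\widetilde{\mathbf w}^{(i)}$ for the deviation of $\widehat{\mathbf w}^{(i)}$ from its average over $C$, and let $R$ bound $\|\widehat{\mathbf w}^{(i)}\|_2$ outside $C$. Then [3, Thm. 1] states that
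$$\sum_{i\in C}\|\widetilde{\mathbf w}^{(i)}\|_2^2\le\frac{\varepsilon^{(C)}}{\alpha\lambda_2(C)}+2\rho(C)\Big(\|\overline{\mathbf w}^{(C)}\|_2^2+R^2\Big),\qquad \rho(C):=\frac{|\partial C|}{\lambda_2(C)}.\tag{3}$$

A large $\alpha$ suppresses the first term, but $\rho(C)$ is fixed by the graph. We call a connected set with $\rho(C)\le r$ an *$r$-cluster*. Let $N(n,r)$ be the maximum number of $r$-clusters in a similarity graph with $n$ nodes. Let $N_m(n,r)$ be the corresponding maximum for $r$-clusters with exactly $m$ nodes. For real $r\ge0$, we write
$$B(m,r):=\prod_{j=1}^{m-1}\Big(1+\frac rj\Big)=\binom{m-1+r}{m-1}.$$

**Example.** In the complete graph with unit weights, a set of $m\ge2$ nodes has $\lambda_2(C)=m$ and $|\partial C|=m(n-m)$. Hence $\rho(C)=n-m$, and
$$N(n,r)\ge\sum_{j\le r}\binom nj\qquad\text{for }r\le n-2.\tag{4}$$
If $r$ is an integer and $m+r$ divides $n$, disjoint complete graphs with $m+r$ nodes each give
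$$N_m(n,r)\ge\frac n{m+r}\binom{m+r}m=\frac nm B(m,r).\tag{5}$$

## III. Main Results

The complete graph treats all users alike, so one might expect it to have the most $r$-clusters. Asymptotically, this is true only on the first part of each interval between consecutive integers.

**Theorem 1.** *Fix $r\ge2$ and let $k=\lfloor r\rfloor$. As $n\to\infty$,*
$$N(n,r)=a(r)\binom nk+O(n^{k-1}),\qquad a(r):=\begin{cases}1&\text{if }r(r-k)<k,\\[2pt] 2&\text{if }r(r-k)\ge k.\end{cases}$$
*For fixed $0<r<2$, we have $N(n,r)=\Theta(n)$.*

*Proof.* See Section IV. ∎

For instance, $N(n,r)$ is asymptotic to $n^2/2$ for $2\le r<1+\sqrt3$, and to $n^2$ for $1+\sqrt3\le r<3$.

The bound (3) is also useful for growing ratios, since the average squared deviation involves only $\rho(C)/|C|$. To cover this regime, we let each edge arrive at an independent exponential time whose rate is its weight. Let $\mathcal T$ consist of the sets with at least two nodes that, at some time, form a component of the edges that have arrived. This is Karger's random contraction process in continuous time (cf. [5]).

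Let $\Theta_m$ be the time at which the complete graph with $m$ nodes and weights $1/m$ becomes connected. Define
$$p(m,r):=\mathbb E\,e^{-r\Theta_m}.$$

**Theorem 2.** *In every similarity graph, each connected set $C$ satisfies*
$$\mathbb P(C\in\mathcal T)\ge p(|C|,\rho(C)).\tag{6}$$
*Consequently, with sums over connected sets,*
$$\sum_{C}p(|C|,\rho(C))\le n-1,\qquad\sum_{|C|=m}p(m,\rho(C))\le\frac nm .\tag{7}$$
*The first inequality in (7) is an equality for the complete graph with equal weights. Moreover, for all $m\ge2$ and $r\ge0$,*
$$\max\Big\{\frac1m,\;1-9\Big(\frac rm\Big)^{1/3}\Big\}\le p(m,r)\,B(m,r)\le1.\tag{8}$$

*Proof.* See Section V. ∎

**Corollary 1.** *We always have $N_m(n,r)\le nB(m,r)$. If $r/m\to0$, then*
$$N_m(n,r)\le(1+o(1))\frac nmB(m,r),$$
*which matches (5). For every integer $0\le r\le n-2$, the lower bound (4) is tight within a factor $n^2$.*

*Proof.* The first two claims follow from (7) and (8), because $p(m,r)$ decreases in $r$. For the last claim, there are $\sum_{j<r}\binom nj$ sets with more than $n-r$ nodes. For $m\le n-r$, we have $1/p(m,r)\le mB(m,r)\le n\binom nr$. By (7), at most $n(n-1)\binom nr$ of the $r$-clusters have such a size. ∎

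The first bound has the same form as the bound $nB(m,f)$ of [9] for connected $m$-sets with $f$ outside neighbours. Thus $\rho(C)$ acts as an effective number of neighbours.

Theorem 2 also limits every method that builds the similarity graph from data. Below, $H$ denotes Shannon entropy in nats.

**Corollary 2.** *Let $C$ be a random set of $m$ nodes, jointly distributed with the local datasets $\mathcal D$. Let $G$ be constructed from $\mathcal D$ by any, possibly randomized, method. If $C$ is almost surely connected in $G$ and $\mathbb E\rho(C)\le r$ with $r>0$, then*
$$H(C\mid\mathcal D)\le\log\big(nB(m,r)\big)\le\log n+r+r\log(1+m/r).$$

*Proof.* Given $G$, the numbers $1/(nB(m,\rho(S)))$ sum to at most one over the connected $m$-sets $S$. Data processing and Gibbs' inequality give
$$H(C\mid\mathcal D)\le H(C\mid G)\le\mathbb E\log\big(nB(m,\rho(C))\big).$$
The function $\log B(m,\cdot)$ is increasing and concave, so Jensen's inequality gives the first bound. The second follows from
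$$\log B(m,r)\le\int_0^m\log(1+r/x)\,dx=m\log(1+r/m)+r\log(1+m/r).\qquad∎$$

The first bound is tight within an additive $\log m$: choose $C$ uniformly among the sets counted in (5), independently of the data. In this sense, a graph with ratio $r$ is nearly as informative as a partition with a block that contains $C$ and only $r$ other nodes. In particular, if $H(C\mid\mathcal D)\ge\log n+\eta m$ for a constant $\eta>0$, no graph construction can make $\mathbb E\rho(C)/m$ tend to zero. This limits the guarantee (3), although GTVMin may do better for particular losses.

The $r$-clusters can also be listed exactly. For fixed $r$, (8) gives $1/p(m,r)=O(m^r)$. By (6), Theorem 1 and a union bound, $O(n^r\log n)$ independent draws of $\mathcal T$ contain all $r$-clusters with probability at least $1-1/n$. Each draw is one minimum spanning forest computation, and each candidate is tested by evaluating $\rho$.

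We do not determine the constant in the linear regime $r<2$. We also leave open whether the factor $1+o(1)$ in Corollary 1 can be removed.

## IV. Proof of Theorem 1

We first give the constructions. For the upper bound, we show that most $r$-clusters arise by deleting $k$ nodes from one of a few sets. We then show that the same $k$ nodes are deleted at most $a(r)$ times.

### A. Lower Bounds

Disjoint edges give $N(n,r)\ge\lfloor n/2\rfloor$, and (4) covers the case $a(r)=1$.

If $a(r)=2$, then $\gamma:=r-k\in(0,1)$ satisfies $k/\gamma\le r$. Take a complete graph with unit weights on $W=\{1,\dots,n-1\}$, and join node $n$ to each node of $W$ with weight $\gamma$. Every $C\subseteq W$ with $m=n-1-k\ge2$ nodes has
$$\rho(C)=\frac{m(k+\gamma)}m=r.$$
The non-zero Laplacian eigenvalues for $C\cup\{n\}$ are $m+\gamma$ and $\gamma(m+1)$. The latter is smaller, so
$$\rho(C\cup\{n\})=\frac{k(m+\gamma)}{\gamma(m+1)}\le\frac k\gamma\le r.$$
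This graph has at least $2\binom{n-1}k$ distinct $r$-clusters.

### B. Separation of Scales

For the upper bound we may assume $r\ge1$, since $N(n,r)$ is non-decreasing in $r$. Define $k$ and $a=a(r)$ by the formulas in the theorem. All implied constants depend only on $r$.

We have $ak>r(r-k)$. For $a=1$ this is the definition, and for $a=2$ it follows from $r(r-k)<k+1\le2k$. We can therefore fix $\delta\in(0,1/6)$ such that
$$r<(1-\delta)(k+1),\tag{9}$$
$$(1-\delta)(1-3\delta)\frac{ak}r>\frac r{1-\delta}-(1-3\delta)k.\tag{10}$$
Next, fix an integer $M>12r$ such that
$$h(j,y)\ge(1-\delta)j\qquad\text{for }0\le j\le4r,\ y\ge M-4r.\tag{11}$$

Let $\kappa(i,i')$ be the minimum weight of a cut of $G$ that separates $i$ from $i'$. It satisfies $\kappa(i,i'')\ge\min\{\kappa(i,i'),\kappa(i',i'')\}$ [14]. For each $\theta\ge0$, the relation "$i=i'$ or $\kappa(i,i')>\theta$" is thus an equivalence relation. We call its classes *$\theta$-classes*. Any two classes, for any values of $\theta$, are nested or disjoint. Hence there are at most $2n-1$ classes in total, and we set aside the $r$-clusters that are classes.

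For $\tau\in\{2^j:j\in\mathbb Z\}$, let $\mathcal F_\tau$ contain the remaining $r$-clusters with $\tau/2<\lambda_2(C)\le\tau$. By (2), each $C\in\mathcal F_\tau$ satisfies
$$|\partial C|\le r\tau,\qquad A(X,C\setminus X)>\tau/4\quad\text{for }\emptyset\ne X\subsetneq C.\tag{12}$$
The first inequality shows that $C$ is a union of $r\tau$-classes. It contains at least two, since it is not itself a class.

An *atom* at scale $\tau$ is an $r\tau$-class contained in some member of $\mathcal F_\tau$. Let $n_\tau$ be the number of these atoms. By (12), each such atom $P$ satisfies
$$\tau/4<\max_{i\in P,\ i'\notin P}\kappa(i,i')\le r\tau.$$
The middle quantity does not depend on $\tau$. Each class is therefore an atom at $O(1)$ scales, and
$$\sum_\tau n_\tau=O(n).\tag{13}$$

### C. Counting at One Scale

Fix $\tau$. For a union $X$ of atoms, let $\|X\|$ denote its number of atoms. We continue to write $|X|$ for its number of nodes.

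**Lemma 1.** *Let $S_0$ be a non-empty union of atoms and let $\ell\ge0$ be an integer. Let $\mathcal U$ be a family of unions of atoms, each containing $S_0$, such that:*

1. *$\|U\setminus S_0\|\ge\ell$ for all $U\in\mathcal U$;*
2. *$\|(U\cap U')\setminus S_0\|<\ell$ for distinct $U,U'\in\mathcal U$;*
3. *each $U\in\mathcal U$ has $|\partial U|\le2r\tau$, and $A(S,U\setminus S)\ge\tau/4$ whenever $S_0\subseteq S\subsetneq U$.*

*Then $|\mathcal U|\le(1+8r)^\ell$.*

*Proof.* Start from $S_0$ and repeat the following step $\ell$ times. Choose a boundary edge of the current set with probability proportional to its weight, and add the $r\tau$-class at its outer end. Stop if there is no boundary edge.

While the current set is a proper subset of $U$, condition 3 shows that the step stays in $U$ with probability at least
$$\frac{\tau/4}{\tau/4+2r\tau}=\frac1{1+8r}.$$
By condition 1, the process adds $\ell$ atoms of $U$ with probability at least $(1+8r)^{-\ell}$. By condition 2, these events are disjoint for different $U$. ∎

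Call $C\in\mathcal F_\tau$ *large* if $\|C\|\ge M$. For each $\ell<M-1$, apply Lemma 1 to the members of $\mathcal F_\tau$ that have $\ell+1$ atoms and contain a given atom $S_0$. This shows that only $O(n_\tau)$ members are not large. By (13), they contribute $O(n)$ over all scales.

For $C,D\in\mathcal F_\tau$, the edges between $C\cap D$ and $C\setminus D$ are boundary edges of $D$. Hence (2) gives $\min\{|C\cap D|,|C\setminus D|\}\le4r$. By symmetry,
$$|C\cap D|>4r\quad\Longrightarrow\quad|C\setminus D|\le4r\ \text{ and }\ |D\setminus C|\le4r.\tag{14}$$
On large clusters, $|C\cap D|>4r$ is an equivalence relation. Indeed, if $C$ and $C'$ are both related to $D$, then $|C\setminus C'|\le8r$, so $|C\cap C'|\ge M-8r>4r$.

We call the equivalence classes *groups*. In each group, choose a *centre* $D$ that maximizes $\lambda_2$. Two centres share at most $\lfloor4r\rfloor$ atoms. Lemma 1, with a single atom $S_0$ and $\ell=\lfloor4r\rfloor$, shows that each atom lies in $O(1)$ centres. Together with (13), this yields
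$$\sum_\tau\ \sum_{\text{centres }D\in\mathcal F_\tau}\|D\|=O(n).\tag{15}$$

We represent each $C$ in the group of $D$ as
$$C=U\setminus X,\qquad U:=C\cup D,\quad X:=D\setminus C.$$

There are only $O(1)$ possibilities for $U$. To see this, note that $|\partial U|\le|\partial C|+|\partial D|\le2r\tau$. Any $S$ with $D\subseteq S\subsetneq U$ splits $C$ into two non-empty parts, so $A(S,U\setminus S)\ge\tau/4$ by (12). Lemma 1 thus applies with $S_0=D$, separately for each value of $\ell=\|U\setminus D\|\le4r$.

For $X$, we combine (2), (11) and (14) to obtain
$$(1-\delta)|X|\lambda_2(D)\le A(X,C\cap D)\le|\partial C|\le r\lambda_2(C)\le r\lambda_2(D).\tag{16}$$
By (9), this forces $|X|\le k$. Since $X$ is a union of atoms of $D$, the group has $O(\|D\|^k)$ members. Now (15) gives $N(n,r)=O(n^k)$, which settles the case $r<2$.

### D. The Leading Constant

Let $k\ge2$. Call a large cluster $C$ *generic* if its set $X$ consists of exactly $k$ atoms, which must then be single nodes, and
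$$A(\{i\},V\setminus D)\le\delta\tau\qquad\text{for all }i\in X.\tag{17}$$
At most $r/\delta$ nodes of $D$ violate this inequality. Each group therefore has $O(\|D\|^{k-1})$ non-generic members. By (15), all but $O(n^{k-1})$ of the $r$-clusters are generic.

It remains to show that a given set $X$ of $k$ nodes arises from at most $a$ generic clusters, over all scales and centres. Put $z:=|\partial X|/k$, and let $C$ be such a cluster, with scale $\tau$ and centre $D$. From (16),
$$kz\ge A(X,C)\ge(1-\delta)k\lambda_2(C)>0.\tag{18}$$
In particular, $\tau<2\lambda_2(C)\le3z$. Since $D\setminus X\subseteq C$, (17) gives
$$A(X,C)\ge|\partial X|-k\delta\tau\ge(1-3\delta)kz.\tag{19}$$

Let $\beta(C):=|\partial C|-A(X,C)$ be the weight from $C$ to $V\setminus(C\cup X)$. Using $|\partial C|\le r\lambda_2(C)$ with (18) and (9), and then with (19), we obtain
$$\beta(C)<(1-\delta)\lambda_2(C),\tag{20}$$
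$$0\le\beta(C)\le r\lambda_2(C)-(1-3\delta)kz.\tag{21}$$

Let $C'$ be another generic cluster with the same $X$. By (19), each of $C$ and $C'$ receives more than half of the weight leaving $X$. Hence they intersect. As $C'$ is disjoint from $X$,
$$\beta(C)\ge A(C\cap C',C'\setminus C)\ge\lambda_2(C')\,h(|C\cap C'|,|C'\setminus C|).\tag{22}$$
If $C'\not\subseteq C$, the last factor is at least $h(1,|C'|-1)\ge1-\delta$. Then (20) implies $\lambda_2(C')<\lambda_2(C)$. Likewise, $C\not\subseteq C'$ implies the opposite strict inequality. The generic clusters with the same $X$ therefore form a chain under inclusion.

Suppose this chain has more than $a$ members. It then contains $C\subset C'$ with $|C'\setminus C|\ge a$. By (22), (11), and (21) applied to $C'$,
$$\beta(C)\ge(1-\delta)a\lambda_2(C')\ge(1-\delta)(1-3\delta)\frac{ak}r\,z.$$
However, (18) and (21) applied to $C$ give
$$\beta(C)\le\Big[\frac r{1-\delta}-(1-3\delta)k\Big]z.$$
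These inequalities contradict (10). Hence there are at most $a\binom nk$ generic clusters. ∎

## V. Proof of Theorem 2

We compare the time at which $C$ becomes connected with $\Theta_m$, and then estimate the distribution of $\Theta_m$.

### A. Comparison with the Complete Graph

The following lemma uses the standard pivotal-edge argument. Reliability comparisons of this kind go back to Lomonosov and Polesskii [15].

**Lemma 2.** *Given weights $b_e\ge0$ on the pairs of a finite set $C$, include each pair independently with probability $1-\exp(-b_e)$. Let $F(b)$ be the probability that the resulting graph is connected. If $b(X,C\setminus X)\ge b'(X,C\setminus X)$ for all $X\subseteq C$, then $F(b)\ge F(b')$.*

*Proof.* The derivative $\partial F/\partial b_e$ equals $\exp(-b_e)$ times the probability that $e$ is pivotal for connectivity. This is the probability that $e$ is absent and pivotal. Equivalently, the graph has exactly two components and the ends of $e$ lie in different ones.

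At any weight vector, let $\pi(X)$ be the probability that the components are exactly $X$ and $C\setminus X$. The derivative of $F$ at that vector, in the direction $b-b'$, is
$$\sum_{\{X,\,C\setminus X\}}\pi(X)\big[b(X,C\setminus X)-b'(X,C\setminus X)\big]\ge0.$$
Integrating along the segment from $b'$ to $b$ proves the claim. ∎

Let $C$ be connected with $m$ nodes, and let $T_C$ be the time at which its internal edges first connect it. Apply Lemma 2 with $b_e=tA_e$ and $b'_e=t\lambda_2(C)/m$. Its hypothesis is (2), so
$$\mathbb P(T_C\le t)\ge\mathbb P(\Theta_m\le\lambda_2(C)t)\qquad\text{for all }t\ge0.$$

The set $C$ belongs to $\mathcal T$ exactly when no boundary edge has arrived by time $T_C$. Boundary edges are independent of internal edges. Therefore
$$\mathbb P(C\in\mathcal T)=\mathbb E\,e^{-|\partial C|T_C}\ge\mathbb E\,e^{-\rho(C)\Theta_m},$$
which is (6).

Each member of $\mathcal T$ is created by one of at most $n-1$ merges, and members of equal size are disjoint. Taking expectations gives (7). For a complete graph with equal weights, $b=b'$ for every $C$, and there are almost surely exactly $n-1$ merges. This proves the equality statement.

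### B. Estimates for $p(m,r)$

We use the classical link between graph search and parking functions (cf. [16]). The factor $1/m$ below can also be deduced from the formula of Alon and Kozma [17] for long cycles in the interchange process.

Fix $c>0$. The probability $\mathbb P(\Theta_m\le c)$ is that of connectivity for a graph on $m$ nodes whose pairs are absent independently with probability $q=e^{-c/m}$. Explore this graph from node $1$. In step $s$, process one reached but unprocessed node by revealing its pairs with all unreached nodes.

Each pair is inspected at most once. We can thus realize the search with independent geometric variables $Y_2,\dots,Y_m$, where $\mathbb P(Y_i>s)=q^s$. Node $i$ is reached in step $Y_i$, provided that the search lasts that long. With $Z_s:=|\{i:Y_i\le s\}|$, the graph is connected exactly when
$$Z_s\ge s\qquad\text{for }s=1,\dots,m-1.\tag{23}$$
This event implies $\max_iY_i\le m$. Hence
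$$\mathbb P(\Theta_m\le c)=(1-e^{-c})^{m-1}g(c),\tag{24}$$
where $g(c)\le1$ is the probability of (23) conditional on $\max_iY_i\le m$.

Under this conditioning, the $Y_i$ are independent and stochastically smaller than uniform variables on $\{1,\dots,m\}$. Decreasing any $Y_i$ preserves (23). The sequences satisfying (23) are the parking functions of length $m-1$, and there are $m^{m-2}$ of them [18]. Thus
$$g(c)\ge m^{m-2}/m^{m-1}=1/m.\tag{25}$$

For a second estimate, note that $Z_s=s-1$ at the first $s$ where (23) fails. Put $x=s/m$ and $y=(1-e^{-cx})/(1-e^{-c})\ge x$. The conditional probability of $Z_s=s-1$ is
$$\frac xy\binom ms y^s(1-y)^{m-s}\le\Big(\frac yx\Big)^s\Big(\frac{1-y}{1-x}\Big)^{m-s},\tag{26}$$
where we used $\binom msx^s(1-x)^{m-s}\le1$.

Define $\psi(c):=\int_{-1/2}^{1/2}e^{cv}\,dv$, which exceeds one for $c>0$. The identity $1-e^{-c}=ce^{-c/2}\psi(c)$ gives
$$\frac yx=e^{c(1-x)/2}\,\frac{\psi(cx)}{\psi(c)},\qquad\frac{1-y}{1-x}=e^{-cx/2}\,\frac{\psi(c(1-x))}{\psi(c)}.$$
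The exponential factors cancel in (26). Since $\log\psi$ is convex and vanishes at zero, $\psi(ct)\le\psi(c)^t$ for $t\in[0,1]$. Therefore (26) is at most
$$\psi(c)^{-2s(m-s)/m}\le\psi(c)^{-\min\{s,\,m-s\}}.$$
Summing over $s$ yields
$$1-g(c)\le\min\Big\{1,\frac2{\psi(c)-1}\Big\}\le\frac3{\psi(c)}\le9e^{-c/3}.\tag{27}$$
The last step uses $\psi(c)\ge\int_{1/6}^{1/2}e^{cv}dv\ge e^{c/3}/3$.

For $r=0$, (8) is immediate. For $r>0$, integration by parts and (24) give
$$p(m,r)=\int_0^\infty re^{-rc}(1-e^{-c})^{m-1}g(c)\,dc.$$
Substitute $u=e^{-c}$ and use $\int_0^1ru^{r-1}(1-u)^{m-1}du=1/B(m,r)$. We obtain
$$p(m,r)B(m,r)=\mathbb E\,g(-\log u),\qquad u\sim\mathrm{Beta}(r,m).$$
This expectation is at most one, and it is at least $1/m$ by (25). Finally, $\mathbb Eu=r/(r+m)$, so (27) and Jensen's inequality show that it is at least $1-9(r/m)^{1/3}$. This proves (8). ∎
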